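# Exact Chow Tests for Infinite and Growing Dimensional Regression under Stationarity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a structural break at a known date when the null hypothesis imposes nothing beyond strict stationarity. Hiding the date by a random shift of the calendar, and then ranking it among other candidates, gives tests of exact size in any dimension. One such test is consistent against every change between two stationary ergodic regimes. Another, under variance and mixing conditions on the alternative only, detects shifts in $p$ moments of larger order than $p^{1/4}/\sqrt n$, with no restriction on $p$. Our main result is the maximin power envelope of all tests that are valid under stationarity. It concerns Gaussian regression alternatives with $p=o(n)$, break fraction $\gamma$, and a shrinking break whose noncentrality $\lambda$ satisfies $\lambda/\sqrt p\to\infty$. The best possible p-value is asymptotically $\min(\gamma,1-\gamma)(\lambda+p)\Lambda/\lambda^2$, where $\Lambda$ is a Brownian occupation time. A feasible test attains it.

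## 1. Introduction

This paper determines how much evidence for a structural break a time series can supply when nothing is known about its dependence. Gupta and Seo (2023) pose the problem of testing, at a known date, for a break in a conditional mean that may involve the infinite past. They apply the test of Chow (1960) to a regression of growing dimension $p$, document that its usual calibration is fragile, and correct its scale and bias. Their guarantee is asymptotic. It requires martingale difference errors, a negligible truncation error, eigenvalue and cumulant conditions, and $p^4/n\to0$.

Other work relaxes some of these requirements. Sun and Wang (2022) allow autocorrelation when $p$ is fixed, Anatolyev and Sølvsten (2023) allow many restrictions with independent data, and Gao, Wang and Shao (2023) treat high-dimensional means under weak dependence. Mikusheva and Sølvsten (2025) show that feedback biases least squares when regressors are numerous.

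Some restriction on dependence may seem unavoidable. Autocorrelation robust tests can have size one over rich classes of stationary errors (Preinerstorfer and Pötscher, 2016). No test consistently decides whether two stationary ergodic samples have the same law (Ryabko, 2010). Ryabko and Ryabko (2010) conclude that a change between ergodic regimes can be located but cannot in general be detected.

We show that a known date changes the answer. A break can be certified when an observer who is not told the date can find it, and essentially only then. This equivalence gives tests whose size is exact for every stationary process, every sample size and every $p$. One of them is consistent against all changes between stationary ergodic regimes, including changes in the conditional mean given the infinite past. Another keeps the detection rate $p^{1/4}/\sqrt n$ against weakly dependent alternatives, even when $p>n$.

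We then find the exact cost of this robustness. Consider a Gaussian regression with $p=o(n)$ and a shrinking break whose Chow noncentrality satisfies $\lambda/\sqrt p\to\infty$. Among all p-values valid under stationarity, the best one in the maximin sense behaves like
$$
\min(\gamma,1-\gamma)\,\frac{\lambda+p}{\lambda^2}\,\Lambda ,
$$
where $\Lambda$ is the time a two-sided Brownian motion spends above $|s|/2$. For one restriction, a $t$-ratio therefore supports a p-value of order $t^{-2}$, in place of the Gaussian $e^{-t^2/2}$.

The size argument is elementary and has close precedents. Harris (2020) bounds the probability that a stationary sequence is locally extreme at a given time, and obtains a conservative test of independence. Applied to a moving-window break statistic, his bound would also give a valid test. Our screening step adapts his packing argument, and our impossibility proof uses a periodic construction as his sharpness example does. Random placement within a stationary sequence is the device of Besag and Clifford (1989), and ranking intervention dates goes back to Edgington (1975), where the date itself is randomized. Andrews (2003) and Chernozhukov, Wüthrich and Zhu (2021) justify placebo dates asymptotically for stationary data with a short post-break period. Brownian motion with triangular drift is familiar from break date estimation (Bai, 1997). To our knowledge the equivalence, the universally consistent exact test and the power envelope are new.

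Section 2 introduces the tests and the equivalence. Section 3 treats fixed and local alternatives, and Section 4 gives the envelope and a test that attains it. Proofs are in Appendix A, and Appendix B checks the local power conditions in three regression examples. We report no simulations.

## 2. Chow Test under Stationarity

We observe $z_t$ for $-n_1<t\le n_2$, where $n=n_1+n_2$, $n_1=[n\gamma]$, $\gamma\in(0,1)$ is fixed and $[\cdot]$ is the integer part. The suspected break falls just after date $0$, which is specified without reference to the data. The observations take values in any measurable space. In a regression, $z_t=(y_t,x_t)$, where $x_t\in\mathbb R^p$ may contain lags or sieve terms. Intervals of dates consist of integers, and $C,c$ denote positive constants. The null hypothesis is
$$
\mathcal H_0:\ \text{the sample is a stretch of a strictly stationary sequence.}
$$
Under $\mathcal H_0$, the conditional mean function of $y_t$ and its projection on $x_t$ do not change over time, whenever they exist. The null also excludes other changes, such as a break in volatility. Which changes a test looks for depends on its statistic.

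A statistic $P$, possibly randomized, is a *valid p-value* if $\Pr(P\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ and all laws in $\mathcal H_0$. A test is a measurable function $\psi$ of the sample with values in $[0,1]$, giving the probability of rejection.

### 2.1. Exact Null Distribution

Fix an integer $1\le b\le n_1\wedge n_2$. Draw $U$ uniformly from $\{1,\dots,b\}$, independently of the data, and form the *blinded sample*
$$
Z^*=(z_t^*)_{b-n_1<t\le n_2},\qquad z_t^*=z_{t-U}.
$$
Its index set does not depend on $U$, and the suspected break now falls just after date $U$.

Let $S(1),\dots,S(b)$ be any measurable functions of $Z^*$, where a large $S(s)$ suggests a break at $s$. Order the dates by decreasing score, breaking ties by index. Let $R$ be the position of $U$ in this order.

**Theorem 2.1.**

*(i) Under $\mathcal H_0$, $R$ is uniform on $\{1,\dots,b\}$ and independent of $Z^*$. In particular, $R/b$ is a valid p-value.*

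*(ii) Let $A$ be an event determined by $Z^*$, with $\Pr(A)\le\pi$ under every law in $\mathcal H_0$. The statistic equal to $\pi R/b$ on $A$, and to $1$ otherwise, is a valid p-value.*

*(iii) Suppose $z_t$ is a vector with strictly stationary increments, and the scores are unchanged when a constant vector is added to all observations. Then $R$ is again uniform.*

For example, $S(s)$ may be a Wald statistic for a break at $s$, computed after any specification search that uses only $Z^*$. Its bias, variance and truncation error have no effect on size. If the regression has an intercept, part (iii) covers the Chow statistic with unit roots, whether or not there is cointegration.

The randomization can be removed. Let $P(u)$ be the value of a valid p-value when $U=u$. For $\eta\in(0,1)$ set
$$
P^\dagger=(1-\eta)^{-1}\times\text{the }\lceil(1-\eta)b\rceil\text{-th smallest of }P(1),\dots,P(b). \tag{2.1}
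$$
Markov's inequality for $\#\{u:P(u)\le(1-\eta)\alpha\}$ shows that $P^\dagger$ is valid, as in Rüger (1978).

### 2.2. Testing and Dating

Let $Q$ be any law of a doubly infinite sequence, viewed as the alternative. Let $\Pi_Q(\alpha)$ be the supremum of power against $Q$ over tests of level $\alpha$ under $\mathcal H_0$. Let $\mathcal C_Q(k,\mathcal T)$ be the largest probability with which a set of at most $k$ dates, computed from $(z_{t-U})_{t\in\mathcal T}$, can contain $U$.

**Theorem 2.2.**

*(i) Suppose $\psi$ has level $\alpha$ under every stationary sequence that is $\ell$-dependent for some finite $\ell$. Then it has level $\alpha$ under $\mathcal H_0$. Moreover, for every fixed string of $N\ge n$ observations, the sum of $\psi$ over its windows of length $n$ is at most $\alpha N$.*

*(ii) For every $Q$,*
$$
\mathcal C_Q\big([\alpha b],\,(b-n_1,n_2]\big)\ \le\ \Pi_Q(\alpha)\ \le\ \mathcal C_Q\big(\lceil\alpha(n+b)\rceil,\,(-n_1,n_2+b]\big).
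$$

With $b$ proportional to $n$, the two bounds differ only by constant factors in the level and the sample size. Testing at level $\alpha$ is thus equivalent to narrowing the date down to about $\alpha n$ candidates. Part (i) also shows that assuming mixing without specifying a rate admits no further finite-sample valid tests.

Knowledge of the date is essential, as the next result shows.

**Proposition 2.1.** *Let $\mu_1,\mu_2$ be stationary laws and $1\le k_0\le n/2$. Suppose the sample consists of independent stretches from these laws, in random order, with the length of the first uniform on $\{k_0,\dots,n-k_0\}$. Every test of level $\alpha$ under $\mathcal H_0$ has power at most $\alpha(n-k_0)/(n-2k_0+1)$.*

With 15% trimming the bound is about $1.21\alpha$, however large the break.

## 3. Power of the Blinded Test

In this section $b=[(n_1\wedge n_2)/4]$. For a sequence $a_t$, write
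$$
\mathcal D_s(a)=\sum_{s<t\le s+b}a_t-\sum_{s-b<t\le s}a_t .
$$
The assumptions below concern the alternative and play no part in size.

### 3.1. Fixed Alternatives

Let $z_t$ have fixed finite dimension. List as $g_1,g_2,\dots$ the sines and cosines of all linear forms with rational coefficients in finitely many consecutive observations. Arrange the list so that $g_i$ involves at most $i$ observations. Put $g^*_{it}=g_i(z^*_{t-i+1},\dots,z^*_t)$ and
$$
S(s)=\sum_{i\le\sqrt b}2^{-i}\,|\mathcal D_s(g_i^*)|/b. \tag{3.1}
$$

**Assumption 1.** There are stationary laws $\mu_1\neq\mu_2$ with the following property. For each $i$, the averages of $g_i(z_{t-i+1},\dots,z_t)$ over $-N<t\le0$ and over $0<t\le N$ converge almost surely, as $N\to\infty$, to $\int g_i\,d\mu_1$ and $\int g_i\,d\mu_2$ respectively.

By the ergodic theorem, this holds when two distinct stationary ergodic processes are joined at date $0$, however they depend on each other. It also holds when the post-break path only converges to a stationary ergodic one, as in a stable autoregression started from its pre-break state.

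**Theorem 3.1.** *Under Assumption 1, the scores (3.1) give $R/b\to0$ almost surely.*

If the conditional mean functions of two regimes differ with positive probability under either regime, their laws differ. Theorems 2.1 and 3.1 therefore give an exact and consistent test for a break in an infinite-order regression between ergodic regimes. No linearity, smoothness, decay of coefficients or mixing rate is needed.

### 3.2. Local Alternatives

Let $\xi_t\in\mathbb R^p$ be a function of $z_t$, such as $x_ty_t$. Its law and dimension may depend on $n$. Following the sample splitting of Gao, Wang and Shao (2023), we estimate the direction of the break from two outer blocks:
$$
\hat\Delta=\frac1b\Big(\sum_{3b<t\le4b}\xi_t^*-\sum_{-3b<t\le-2b}\xi_t^*\Big),\qquad S(s)=\hat\Delta'\mathcal D_s(\xi^*). \tag{3.2}
$$

**Assumption 2.**

(i) $E\xi_t=\mu+\Delta1\{t>0\}+\rho_t$, where $\sum_t\|\rho_t\|=o(n\|\Delta\|)$.

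(ii) For some $\omega=\omega_n$, $\operatorname{var}(\sum_{t\in T}a'\xi_t)\le\omega|T|$ for every interval $T$ and unit vector $a$.

(iii) The $\beta$-mixing coefficient between $(\xi_s)_{s\le t}$ and $(\xi_s)_{s>t+b}$ tends to zero, uniformly in $t$.

**Theorem 3.2.** *Let Assumption 2 hold and $n\|\Delta\|^2/(\omega\sqrt p)\to\infty$. Then the scores (3.2) give $R/b\to0$ in probability.*

For bounded $\omega$, this is the rate $p^{1/4}/\sqrt n$ of the local alternatives in Gupta and Seo (2023), with no growth condition on $p$.

## 4. Optimal Testing

### 4.1. Power Envelope

We evaluate power in the classical model
$$
y_t=x_t'\beta+x_t'\delta\,1\{t>0\}+\varepsilon_t,\qquad (x_t',\varepsilon_t)'\ \text{iid }N(0,I_{p+1}), \tag{4.1}
$$
and continue to require size control over all of $\mathcal H_0$. For a break of length $d=d_n$, define
$$
\lambda=\frac{n_1n_2}{n}d^2,\qquad J=\frac{n}{n_1\wedge n_2}\cdot\frac{\lambda^2}{\lambda+p}.
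$$
Thus $\lambda$ is the usual noncentrality of the Chow statistic.

**Assumption 3.** $p/n\to0$, $d\to0$ and $\lambda/\sqrt p\to\infty$.

The dimension may be fixed or growing. The last condition is equivalent to $J\to\infty$, and the divergence may be arbitrarily slow.

Let $B$ be a two-sided standard Brownian motion, and set
$$
\Lambda=\int_{-\infty}^\infty1\{B(s)\ge|s|/2\}\,ds,\qquad G(a)=\Pr(\Lambda\le a).
$$
The two half-lines contribute independent occupation times, each with Laplace transform $2/(1+\sqrt{1+8\theta})$ (Borodin and Salminen, 2002). With $\phi,\Phi$ the standard normal density and distribution function, inversion gives
$$
G(a)=1-2(u+u^3)\phi(u)-2(1-2u^2-u^4)\Phi(-u),\qquad u=\sqrt a/2 .
$$
The mean of $\Lambda$ is $4$ and its median is about $2.3$.

Define the maximin power
$$
\Pi_n(\alpha)=\sup_\psi\ \inf_{\beta\in\mathbb R^p,\ d\le\|\delta\|\le2d}E_{\beta,\delta}\,\psi ,
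$$
where the supremum is over all tests of level $\alpha$ under $\mathcal H_0$.

**Theorem 4.1.** *In model (4.1), under Assumption 3,*
$$
\sup_{0<\alpha<1}\big|\Pi_n(\alpha)-G(\alpha J)\big|\to0 .
$$

### 4.2. An Optimal Test Statistic

Choose an integer $m$. Put $w=[n/m^2]$, $b=mw$, $D=n_1\vee n_2$ and $K=[D/w]-m-1$. Everything below is computed from the blinded sample, and we drop the asterisks.

*Ranking.* Let $\hat\beta_1$ and $\hat\beta_2$ be the least squares estimates from $t\le0$ and $t>b$. Let $V_1,V_2$ be the inverses of the corresponding matrices $\sum x_tx_t'$, and let $\hat\sigma^2$ be the pooled residual variance with the usual degrees of freedom correction. Set
$$
S(s)=-\sum_{t=1}^{s}\big\{(y_t-x_t'\hat\beta_1)^2-\hat\sigma^2x_t'V_1x_t\big\}-\sum_{t=s+1}^{b}\big\{(y_t-x_t'\hat\beta_2)^2-\hat\sigma^2x_t'V_2x_t\big\}.
$$
The corrections stop the better estimated regime from being favored when $p$ is large.

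*Screening.* Call $((j-1)w,jw]$ cell $j$, so that the candidate dates fill cells $1,\dots,m$. Cell $j$ raises an *alarm* if the classical $F$ test of equal coefficients in cells $j-1$ and $j+1$ rejects at nominal level $m^{-3}$. Let $A$ be the event that some cell in $1,\dots,m$ raises an alarm, and that none of the $K$ adjacent cells on the longer side does. These are cells $-K+1,\dots,0$ if $n_1\ge n_2$, and cells $m+1,\dots,m+K$ otherwise.

Undefined scores are set to zero, and an undefined $F$ test raises no alarm. The statistic is
$$
\hat P=\frac{R}{(K+1)w}\ \text{ on }A,\qquad \hat P=1\ \text{ otherwise}.
$$

**Theorem 4.2.**

*(i) $\hat P$ is a valid p-value whenever $w\ge1$ and $b+w\le n_1\wedge n_2$.*

*(ii) Let Assumption 3 hold, with $m\to\infty$, $m^2p=o(n)$ and $m^7=o(J)$. Under (4.1), for any sequences $\beta$ and $\delta$ with $\|\delta\|=d$,*
$$
J\hat P\overset d\to\Lambda .
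$$

*(iii) Under the same conditions and for fixed $\eta$, the nonrandomized version (2.1) satisfies $J\hat P^\dagger\overset d\to\Lambda/(1-\eta)$.*

The statistic is invariant to nonsingular linear transformations of $x_t$ and to rescaling of $y_t$. The theorem therefore also holds with unknown regressor covariance $M$ and error variance $\sigma^2$, with $d^2=\delta'M\delta/\sigma^2$.

### 4.3. Discussion

Under Assumption 3, power can tend to one at level $\alpha=\alpha_n$ if and only if
$$
\lambda\big/\big(\alpha^{-1}+\sqrt{p/\alpha}\,\big)\to\infty .
$$
For the chi-square test under the classical null, the corresponding scale has $\log(1/\alpha)$ in place of $1/\alpha$. Robustness thus changes the dependence on the level, while the dependence on $n$ and $p$ stays the same.

For many restrictions, let $\nu=\lambda/\sqrt{2p}$ be the drift of the centered and scaled Wald statistic. If $\gamma=1/2$ and $\lambda=o(p)$, the optimal p-value is asymptotically $\Lambda/(4\nu^2)$. Read as an approximation at the 5% level, this gives power one half at $\nu\approx3.4$. A test entitled to normal critical values needs $\nu\approx1.64$.

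We do not determine the envelope when $J$ stays bounded or when $p$ is proportional to $n$.

## Appendix A. Proofs of theorems

### A.1. Proofs for Section 2

*Proof of Theorem 2.1.* Given $U=u$, $Z^*$ is a block of $n-b$ consecutive observations, whose law does not depend on $u$. Hence $U$ is uniform given $Z^*$. The ordering is a permutation determined by $Z^*$, which proves (i).

In (ii), the rejection probability at level $\alpha<1$ is $\Pr(A)\Pr(R\le\alpha b/\pi)\le\alpha$. In (iii), the scores are functions of the increments of $Z^*$, and the argument for (i) applies to those increments. ∎

*Proof of Theorem 2.2.* (i) Take iid copies $(z^{(j)}_t)_{t\in\mathbb Z}$, $j\in\mathbb Z$, of a stationary sequence, and independent uniform marks $v_j$. Let $j(t)$ maximize $v_j$ over $t\le j<t+\ell$. The sequence $z_t^{(j(t))}$ is stationary and $\ell$-dependent. For $\ell\ge n$, $j(t)$ is constant over the sample with probability $(\ell-n+1)/(\ell+n-1)$. Given that event, the sample has the original law. Letting $\ell\to\infty$ proves the first claim.

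Next, repeat a given string periodically and shift it by a uniform phase. The result is stationary, and each window of the string occurs at one of the $N$ phases. The level constraint gives the second claim.

(ii) For the lower bound, use the indicator of the chosen set as the score. For the upper bound, consider $(z_{t-U})_{-n_1<t\le n_2+b}$ and let $\psi_s$ be the test applied to its window $(s-n_1,s+n_2]$. The power is $E\psi_U$, and $\sum_{s=1}^b\psi_s\le\alpha(n+b)$ by (i). Since $0\le\psi_s\le1$, the conditional mean of $\psi_U$ given the string is at most the sum of the $\lceil\alpha(n+b)\rceil$ largest conditional probabilities of $U$. ∎

*Proof of Proposition 2.1.* Concatenate independent stretches of length $n-k_0$, drawn alternately from $\mu_1$ and $\mu_2$, and shift by a uniform phase. This sequence is stationary. Of its $2(n-k_0)$ phases, $2(n-2k_0+1)$ reproduce the components of the alternative, one each. The level constraint gives the bound. ∎

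### A.2. Proofs for Section 3

*Proof of Theorem 3.1.* Fix $i$. By Assumption 1, the centered partial sums of $g_i$ on either side of date $0$ are almost surely $o(n)$, uniformly over lengths up to $n$. Hence, uniformly in $s$ and $U$,
$$
\mathcal D_s(g_i^*)/b=(1-|s-U|/b)\int g_i\,d(\mu_2-\mu_1)+o(1).
$$
Dominated convergence gives $S(s)=(1-|s-U|/b)\kappa+o(1)$ uniformly, where $\kappa=\sum_i2^{-i}|\int g_i\,d(\mu_2-\mu_1)|$. Characteristic functions determine laws, so $\kappa>0$. Thus only $o(b)$ dates can have $S(s)\ge S(U)$. ∎

*Proof of Theorem 3.2.* Fix $\epsilon>0$, condition on $U=u$, and take $s$ with $j=|s-u|\ge\epsilon b$. Put $H=\mathcal D_u(\xi^*)-\mathcal D_s(\xi^*)$, so that $S(u)-S(s)=\hat\Delta'H$.

The vector $H$ involves only dates in $(-b,2b]$. By Assumption 2(iii), we may treat this block and the two outer blocks as independent, at a cost of $o(1)$ in total variation. Moreover, $H$ combines three sums over intervals of length $j$, with weights of absolute value $1,2,1$. Therefore
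$$
E\hat\Delta=\Delta+o(\|\Delta\|),\qquad EH=j\Delta+o(n\|\Delta\|),
$$
$$
\|\operatorname{var}\hat\Delta\|\le2\omega/b,\qquad\|\operatorname{var}H\|\le16\omega b .
$$
By independence, $\hat\Delta'H$ has mean at least $\epsilon b\|\Delta\|^2/2$ for large $n$. Its variance is
$$
E\hat\Delta'(\operatorname{var}H)E\hat\Delta+EH'(\operatorname{var}\hat\Delta)EH+\operatorname{tr}(\operatorname{var}\hat\Delta\operatorname{var}H)\le C(\omega b\|\Delta\|^2+\omega^2p).
$$
Chebyshev's inequality gives $\Pr\{S(s)\ge S(u)\}\to0$, uniformly in such $s$ and $u$. Summing over $s$ yields $ER/b\le2\epsilon+o(1)$. ∎

### A.3. Proof of Theorem 4.2

Write
$$
n_e=\frac{n_1n_2}{n},\qquad v=d^2+\frac{p}{n_e},\qquad h=\frac{d^4}{v}=\frac{d^2\lambda}{\lambda+p}.
$$
Then $J=Dh$, and Assumption 3 gives $v\to0$, $h\to0$ and $nh\to\infty$.

We use the following fact (Davidson and Szarek, 2001). For $N$ iid standard normal vectors in $\mathbb R^p$ with $p/N\to0$,
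$$
\Big\|N^{-1}\sum x_tx_t'-I_p\Big\|=o_p(1). \tag{A.1}
$$

**Lemma A.1.** *Let $h\to0$. For each $n$, let $X_j$, $j=\pm1,\pm2,\dots$, be independent, and identically distributed on each side of zero. Suppose they have mean $-h(1+o(1))/2$, variance $h(1+o(1))$ and fourth central moment $O(h^2)$. Put $Y(0)=0$ and $Y(\pm j)=\sum_{i=1}^jX_{\pm i}$. If $hk_\pm\to L_\pm\in[0,\infty]$, then*
$$
h\,\#\{-k_-\le j\le k_+:Y(j)\ge0\}\overset d\to\int_{-L_-}^{L_+}1\{B(s)\ge|s|/2\}\,ds .
$$

*Proof.* By the invariance principle, $Y([s/h])$ converges weakly on compact intervals to $B(s)-|s|/2$. The limit spends zero time at zero, so the continuous mapping theorem covers finite $L_\pm$. The Hájek–Rényi inequality gives
$$
\Pr\{Y(j)\ge0\text{ for some }|j|\ge L/h\}\le\Pr\Big\{\sup_{|j|\ge L/h}\frac{|Y(j)-EY(j)|}{|j|}\ge\frac h3\Big\}\le\frac CL .
$$
Letting $L\to\infty$ covers the infinite case. ∎

*Part (i).* Suppose $n_1\ge n_2$; the other case is symmetric. Under $\mathcal H_0$, the alarm indicators extend to a stationary sequence. Let $E_j$ be the event that cell $j$ raises an alarm and the preceding $K$ cells do not.

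Any $K+1$ consecutive events $E_j$ are disjoint and equally likely, so $\Pr(E_j)\le1/(K+1)$. Considering the first alarm among cells $1,\dots,m$ shows that $A\subset\bigcup_{j=1}^mE_j$. Now apply Theorem 2.1(ii) with $\pi=m/(K+1)$.

*Part (ii).* Since $(K+1)w/D\to1$, it suffices to show that $\Pr(A)\to1$ and $hR\overset d\to\Lambda$.

With probability $1-2/m$, $U$ lies in one of the cells $2,\dots,m-1$. Each of the $K$ screened cells then compares two samples from the same regime. The chance that any of them raises an alarm is at most $Km^{-3}\to0$.

For the cell containing $U$, the $F$ test has $p$ and $2(w-p)$ degrees of freedom, and $p/w\to0$. Under its null, $pF$ has mean $p+O(1)$ and variance $O(p)$. By Chebyshev's inequality, the critical value for $pF$ is at most $p+Cm^{3/2}\sqrt p$. By (A.1), the noncentrality is $wd^2(1+o_p(1))/2$, and
$$
\frac{wd^2}{m^{3/2}\sqrt p}\ge\frac{c\lambda}{m^{7/2}\sqrt p}\ge c\Big(\frac J{m^7}\Big)^{1/2}\to\infty .
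$$
Thus $pF=p+wd^2(1+o_p(1))/2+O_p(\sqrt p)$ exceeds the critical value with probability tending to one. This proves $\Pr(A)\to1$.

Now condition on $U$ and on the observations outside $(0,b]$. Write $e_1=\hat\beta_1-\beta$, $e_2=\hat\beta_2-\beta-\delta$ and $\hat\delta=\delta+e_2-e_1$. For $t>U$,
$$
\tfrac12\{S(t-1)-S(t)\}=\varepsilon_tx_t'\hat\delta+\tfrac12x_t'\Gamma x_t, \tag{A.2}
$$
where
$$
\Gamma=(\delta-e_1)(\delta-e_1)'-e_2e_2'-\hat\sigma^2(V_1-V_2).
$$
These variables are conditionally iid, with mean $\operatorname{tr}\Gamma/2$ and variance $\|\hat\delta\|^2+\|\Gamma\|_F^2/2$.

Given the outer regressors, $e_1$ and $e_2$ are independent with $e_i\sim N(0,V_i)$. By (A.1) and $b=o(n)$, $\|n_iV_i-I_p\|=o_p(1)$. Also $\hat\sigma^2=1+O_p(n^{-1/2})$. Consequently $\delta'e_i=O_p(d/\sqrt n)$, while
$$
e_1'e_2=O_p(\sqrt p/n),\qquad\|e_i\|^2-\hat\sigma^2\operatorname{tr}V_i=O_p(\sqrt p/n).
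$$
All three are $o_p(d^2)$, because $\lambda/\sqrt p\to\infty$. Hence
$$
\operatorname{tr}\Gamma=d^2(1+o_p(1)),\qquad\|\hat\delta\|^2=v(1+o_p(1)),\qquad\|\Gamma\|_F=O_p(v).
$$
The fourth central moment of a Gaussian quadratic form is at most a constant times its squared variance. For $t\le U$, the same calculation applies to $\{S(t)-S(t-1)\}/2$, with the regimes exchanged.

It follows that $Y(j)=(d^2/2v)\{S(U+j)-S(U)\}$ satisfies the conditions of Lemma A.1 in probability. Since $hb\ge cJ/m\to\infty$, both $hU$ and $h(b-U)$ diverge in probability. Ties have probability zero. Applying the lemma conditionally, along almost surely convergent subsequences, gives $hR\overset d\to\Lambda$.

*Part (iii).* Let $\tilde U$ be an independent second draw, and mark the associated quantities with a tilde. In each regime, the two estimation samples differ in $O(b)=o(n)$ observations. Compare each estimate with least squares on the union of the two samples. The conditional covariance of the difference is the difference of the inverse Gram matrices, which has trace $o_p(p/n)$ by (A.1). Thus the two estimates of $\delta$ are at squared distance $o_p(v)$.

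Fix $L$. With probability tending to one, the observations within $L/h$ of the true break belong to both candidate blocks. Condition on the two draws and on all other observations. By (A.2), the increments of $Y-\tilde Y$ on this range have mean and variance $o_p(h)$. Kolmogorov's inequality gives $\max_{|j|\le L/h}|Y(j)-\tilde Y(j)|=o_p(1)$.

The two walks therefore converge jointly to the same process. The proof of Lemma A.1 then gives $J\{\hat P(U)-\hat P(\tilde U)\}=o_p(1)$. So for every $\epsilon>0$, the fraction of $u$ with $J|\hat P(u)-\hat P(U)|>\epsilon$ tends to zero in probability. The order statistic in (2.1) is thus $\hat P(U)+o_p(1/J)$. ∎

### A.4. Proof of Theorem 4.1

For the lower bound on $\Pi_n$, let $m\to\infty$ slowly. Apply Theorem 4.2 along an arbitrary sequence with $d\le\|\delta\|\le2d$. Since $J$ increases with the length of the break and $G$ is continuous, $\Pi_n(\alpha)\ge G(\alpha J)-o(1)$ uniformly in $\alpha$.

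For the upper bound, $\Pi_n$ is monotone and $G$ is a continuous distribution function. It therefore suffices to fix $a>0$, take $\alpha=a/J$, and show that $\limsup\Pi_n(\alpha)\le G(a)$. Let $\psi$ be any test of this level.

**Step 1: a prior and a dating experiment.** Passing to a subsequence, we may assume that one of two cases holds.

- If $p/\lambda\to0$, let $\delta$ be a fixed vector of length $d$.
- If $p/\lambda$ is bounded away from zero, then $p\to\infty$. Let $\delta\sim N(0,\tau^2I_p)$, with $p\tau^2=d^2(1+p^{-1/4})$.

In both cases $\Pr(d\le\|\delta\|\le2d)\to1$. Independently draw $\bar\beta\sim N(0,\varsigma^2I_p)$, with $\varsigma$ chosen in Step 2. Put
$$
\beta_1=\bar\beta-(n_2/n)\delta,\qquad\beta_2=\bar\beta+(n_1/n)\delta .
$$

Fix $L>0$ and now take $b=\lceil L/h\rceil=o(n)$. Generate a Gaussian regression on $(-n_1,n_2+b]$, with coefficient $\beta_1$ up to a uniform date $U\in\{1,\dots,b\}$ and $\beta_2$ afterwards. Let $\mathcal I$ denote the inner observations $1,\dots,b$. Let $\mathcal O$ denote the remaining $n_1+n_2$ observations, which are independent of $U$.

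Let $\psi_s(\mathcal O,\mathcal I)$ be the test applied to $(s-n_1,s+n_2]$. Then $E\psi_U$ is the average power under the prior, so the minimum power is at most $E\psi_U+o(1)$.

**Step 2: the rejection budget.** Define
$$
k(\mathcal O)=\operatorname*{ess\,sup}_{\mathcal I}\sum_{s=1}^b\psi_s(\mathcal O,\mathcal I)\in[0,b],
$$
with respect to Lebesgue measure. This function is measurable, being a limit of $L^q$ norms under a fixed Gaussian law. We claim that, for large enough $\varsigma$,
$$
Ek(\mathcal O)\le\alpha(D+b)+2. \tag{A.3}
$$

Let $\theta_0\sim N(0,\varsigma^2I_p)$ and $\theta_j=\theta_{j-1}+\delta_j$ for $j=1,\dots,n$, where the $\delta_j$ are independent copies of $\delta$. Let $\mathcal S_j$ be a string of $D$ Gaussian regression observations with coefficient $\theta_j$. Let $\mathcal O_j$ consist of the last $n_1$ observations of $\mathcal S_{j-1}$ and the first $n_2$ of $\mathcal S_j$.

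For arbitrary strings $\mathcal I_j$ of length $b$, apply Theorem 2.2(i) to the concatenation $\mathcal S_0\mathcal I_1\mathcal S_1\cdots\mathcal I_n\mathcal S_n$. This gives
$$
\sum_{j=1}^n\sum_{s=1}^b\psi_s(\mathcal O_j,\mathcal I_j)\le\alpha\{n(D+b)+D\}.
$$
Each $\mathcal I_j$ appears in just one inner sum, so we may maximize over them separately. Hence $n^{-1}\sum_jk(\mathcal O_j)\le\alpha(D+b)+1$.

For fixed $n$, the law of $(\theta_{j-1},\theta_j)$ approaches that of $(\beta_1,\beta_2)$ in total variation as $\varsigma\to\infty$. The same then holds for $\mathcal O_j$ and $\mathcal O$. Since $k\le b$, (A.3) follows.

**Step 3: reduction to known coefficients.** Condition on $\mathcal G=\sigma(\mathcal O,\bar\beta)$. The posterior of $\delta$ is $N(\bar\delta,\Sigma)$, and we claim that
$$
\|\bar\delta\|^2=h(1+o_p(1)),\qquad\|\Sigma\|=O_p(h/\lambda). \tag{A.4}
$$
In the first case of Step 1, $\bar\delta=\delta$, $\Sigma=0$ and $d^2/h\to1$.

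In the second case, $\Sigma=(\tau^{-2}I_p+H)^{-1}$, where
$$
H=(n_2/n)^2\sum_{t\le0}x_tx_t'+(n_1/n)^2\sum_{t>b}x_tx_t' .
$$
By (A.1), $\|H/n_e-I_p\|=o_p(1)$. So $\|\Sigma\|=O_p(\tau^2/(1+\tau^2n_e))=O_p(h/\lambda)$. Given the outer regressors, $\bar\delta\sim N(0,\tau^2I_p-\Sigma)$. The eigenvalues of this covariance are, uniformly,
$$
\frac{\tau^4n_e}{1+\tau^2n_e}(1+o_p(1))=\frac hp(1+o_p(1)).
$$
Since $p\to\infty$, (A.4) follows. None of these distributions depends on $\varsigma$.

Put $c_t=-n_2/n$ for $t\le U$ and $c_t=n_1/n$ for $t>U$. Let $\tilde X$ have rows $c_tx_t'$, $1\le t\le b$. Given $\mathcal G$, $U$ and the inner regressors, the inner responses are normal, with means $x_t'(\bar\beta+c_t\bar\delta)$ and covariance $I_b+\tilde X\Sigma\tilde X'$.

Replacing this covariance by $I_b$ costs at most $\|\tilde X\Sigma\tilde X'\|_F^2/4$ in Kullback–Leibler divergence. Since $|c_t|\le1$ and $E\|\sum_{t=1}^bx_tx_t'\|_F^2=bp(b+p+1)$, the average cost given $\mathcal G$ is at most
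$$
\|\Sigma\|^2\,bp(b+p+1)=O_p\Big(\frac{L^2p}{\lambda^2}+\frac{Lhp^2}{\lambda^2}\Big)=o_p(1).
$$
The last step uses $hp^2/\lambda^2\le p/n_e$.

By Pinsker's inequality and bounded convergence, $E\psi_U$ changes by $o(1)$ if the inner data are generated with the $\mathcal G$-measurable break vector $\bar\delta$ in place of $\delta$.

**Step 4: the best use of the budget.** Consider dating a uniform $U\in\{1,\dots,b\}$ from $b$ Gaussian regression observations whose two coefficient vectors are known and at distance $r$. For integer $k$, let $g_r(k)$ be the expected sum of the $k$ largest posterior probabilities of $U$. Extend $g_r$ linearly between integers, and by $1$ beyond $b$.

By translation and rotation invariance, $g_r$ depends on the coefficients only through $r$. It is nondecreasing and concave in $k$. It equals the maximum of $E\psi_U$ over rules with $0\le\psi_s\le1$ and $\sum_s\psi_s\le k$ almost surely. It is also nondecreasing in $r$, because rescaling the responses and adding independent noise produces the experiment with any smaller distance.

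By (A.4), there are constants $r_n$ with $r_n^2/h\to1$ and $\Pr(\|\bar\delta\|\le r_n)\to1$. The inner data have a Lebesgue density, so $\sum_s\psi_s\le k(\mathcal O)$ almost surely. Step 3, Jensen's inequality and (A.3) give
$$
E\psi_U\le Eg_{r_n}(k(\mathcal O))+o(1)\le g_{r_n}(k_n)+o(1),\qquad k_n=\lceil\alpha(D+b)+2\rceil .
$$
Since $\alpha Dh=a$, $b=o(D)$ and $h\to0$, we have $hk_n\to a$.

Finally, $g_{r_n}(k_n)$ is the probability that the true date is among the $k_n$ dates of highest likelihood. Moving away from the true date, the log likelihood has independent increments distributed as $r_n\zeta_1\zeta_2-r_n^2\zeta_1^2/2$, where $\zeta_1,\zeta_2$ are independent standard normals. Lemma A.1 applies conditionally on $U$, and yields
$$
\limsup_n g_{r_n}(k_n)\le\int_0^1\Pr\Big(\int_{-uL}^{(1-u)L}1\{B(s)\ge|s|/2\}\,ds\le a\Big)du .
$$
The right side decreases to $G(a)$ as $L\to\infty$. ∎

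## Appendix B. Verification of Assumption 2

We consider versions of the three examples of Gupta and Seo (2023), with $\xi_t=x_ty_t$. In the first two, $\zeta$ collects independent standardized innovations with uniformly bounded fourth moments. For fixed matrices $A_1,A_2$,
$$
\operatorname{var}(\zeta'A_1'A_2\zeta)\le C\|A_1\|_F^2\|A_2\|^2. \tag{B.1}
$$

**E1: Regression of growing dimension.** Let $(x_t',e_t)'=\sum_{j=0}^b\Psi_j\zeta_{t-j}$, with $\sum_j\|\Psi_j\|\le C$. Let $y_t=x_t'(\beta+\delta1\{t>0\})+e_t$, with $\|\beta\|+\|\delta\|\le C$. This permits feedback, autocorrelated errors and any $p$.

Write $(a'x_t)_{t\in T}=A_1\zeta$ and $(y_t)_{t\in T}=A_2\zeta$. Young's convolution inequality gives $\|A_1\|_F^2\le C|T|$ and $\|A_2\|\le C$, so $\omega=O(1)$ by (B.1). The mixing coefficient and $\rho_t$ vanish, and $\Delta=E(x_tx_t')\delta$.

**E2: Infinite-order autoregression.** Let $y_t=\sum_{j=0}^q\theta_j^{(i)}\zeta_{t-j}$ in regime $i$, with $\sum_j|\theta_j^{(i)}|\le C$. When invertible, this is an infinite-order autoregression. Take $x_t=(y_{t-1},\dots,y_{t-p})'$, with $p+q\le b$.

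The same argument gives $\omega=O(1)$ and a zero mixing coefficient. Here $\Delta$ is the change in the first $p$ autocovariances. The transient $\rho_t$ vanishes outside $1\le t\le p$, and Young's inequality gives $\|\rho_t\|\le C\|\theta^{(2)}-\theta^{(1)}\|$. Assumption 2 therefore holds if $p\|\theta^{(2)}-\theta^{(1)}\|=o(n\|\Delta\|)$.

**E3: Sieve regression.** Let $y_t=f_i(v_t)+\varepsilon_t$ in regime $i$, with $|f_i|\le C$ and $E(\varepsilon_t^2\mid v_t)\le C$. Suppose $(v_t,\varepsilon_t)$ is a fixed stationary $\beta$-mixing process with summable $\rho$-mixing coefficients. Let $x_t$ contain $p$ orthonormal functions of $v_t$.

Then $\operatorname{var}(a'\xi_t)\le C$, and summing the correlation bounds gives $\omega=O(1)$. Also $\rho_t=0$, and $\Delta$ collects the first $p$ coefficients of $f_2-f_1$.

Suppose the $L^2$ approximation error of $f_2-f_1$ is $O(p^{-s/k})$, as for smoothness $s$ in dimension $k$. With $p\asymp n^{2k/(4s+k)}$, Theorem 3.2 detects breaks whose $L^2$ norm is of larger order than $n^{-2s/(4s+k)}$. This is the minimax rate for Gaussian signal detection (Ingster and Suslina, 2003). It holds here for every $s>0$, and $f_1$ itself need not be smooth.
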